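# What Do More Clusters Cost? Sharp Limits on the Balancedness of Random Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Among projective Gibbs partitions, the models that generate more clusters are the less balanced ones. We show that giving up the product form does not remove this trade-off. Apart from the partition into singletons, an infinitely exchangeable partition has $O(n^\sigma)$ clusters if it is at least as balanced as the Pitman–Yor process with discount $\sigma>0$. It has $O(\log n)$ clusters if it is at least as balanced as the Chinese restaurant process, and finitely many if it meets any stricter Gibbs benchmark. The growth constant obeys a sharp inequality whose only equality cases are Gibbs partitions. For every benchmark with at most linear reinforcement we find the largest possible growth exponent, and show that a single term of the B-sequence caps it. We also construct a partition with linearly many clusters that meets the Dirichlet-multinomial benchmark in every comparison except those between a very large cluster and a singleton.

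## 1. Introduction

A prior on partitions expresses beliefs about how many clusters there are and about how evenly the data are spread among them. Lee and Sang (2022) made the second belief precise. They ordered Gibbs partitions by a *B-sequence* and found that the Dirichlet-multinomial model is more balanced than the Chinese restaurant process (CRP), which is more balanced than the Pitman–Yor process (PYP). Along this list the number of clusters is bounded, logarithmic and polynomial in the sample size. They accordingly described the unlimited number of clusters of the Dirichlet process as a benefit paid for in balancedness, and named models outside the Gibbs family as a future direction.

Inside the projective Gibbs family the trade-off has a simple source: one parameter $\sigma$ fixes both the weights and the growth rate (Gnedin and Pitman, 2006). This leaves three questions.

First, is the trade-off *an artifact of the product form*? Known ways of weakening the rich-get-richer effect give up exchangeability (Wallach et al., 2010) or projectivity (Betancourt et al., 2020), or they change the loss function (Franzolini and Rebaudo, 2023). A hyperprior on the concentration parameter leaves the CRP weights unchanged (Zito et al., 2023). Characterization theorems show that prediction rules of certain exact forms must be those of the classical models (Lee et al., 2013; Bacallado et al., 2017). None of this excludes a non-Gibbs prior that keeps both assumptions, grows like the PYP, and is more balanced than the CRP.

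Second, can balancedness be *traded between cluster sizes*? One might accept stronger reinforcement at some sizes in return for weaker reinforcement at others.

Third, *which comparisons carry the cost*? The B-sequence compares clusters of neighboring sizes. Outside the Gibbs family, such comparisons no longer determine those between very different sizes.

**Scope and Contributions.** We answer these questions for all infinitely exchangeable partitions, with no regularity assumption on their frequencies. First, a supermartingale built from the prediction rule shows that the classical growth rates cannot be exceeded (Theorem 3.1), and that Gibbs partitions are exactly the extremal models (Theorem 3.3). Second, under at most linear reinforcement, any one term of the B-sequence bounds the growth exponent, which gives the optimal exponent for every such benchmark (Theorem 3.4 and Corollary 3.5). Third, the trade-off disappears once we exempt comparisons between a very large cluster and a singleton (Theorem 4.1). All proofs are in Appendix A.

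## 2. Backgrounds

### 2.1 Notations

Let $\Pi=(\Pi_n)$ be an infinitely exchangeable partition with exchangeable partition probability function (EPPF) $p$. Write $K_n$ for the number of clusters of $\Pi_n$ and $m_r$ for the number of size $r$. For a list of cluster sizes $\lambda$, the list $(\lambda,b)$ has an extra cluster of size $b$, and $\lambda+e_j$ has one more point in cluster $j$. Projectivity is the addition rule

$$p(\lambda)=\sum_j p(\lambda+e_j)+p(\lambda,1).\tag{1}$$

By Kingman (1978), $\Pi$ is obtained by sampling from random ranked frequencies $P=(P_1,P_2,\dots)$. The remaining mass $P_0=1-\sum_{j\ge1}P_j$, called *dust*, produces singletons, and $K_n/n\to P_0$. We call $\Pi$ *nondegenerate* if $P_1>0$ almost surely. This excludes only the partition into singletons, which satisfies all the comparisons below vacuously.

Let $g_n$ be the conditional probability, given $\Pi_n$, that point $n+1$ opens a new cluster. By Lévy's form of the Borel–Cantelli lemma (Dubins and Freedman, 1965), almost surely $K_n$ is bounded when $\sum g_n<\infty$, and $K_n\sim\sum_{l<n}g_l$ otherwise.

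### 2.2 Gibbs Partitions and the B-sequence

A Gibbs partition has EPPF $V_{n,k}\prod_{j=1}^kW_{n_j}$. Throughout, $W=(W_s)_{s\ge1}$ is positive and $W_1=1$. Its *reinforcement function* is $f(a)=W_{a+1}/W_a$, and its B-sequence (Lee and Sang, 2022) is

$$B_s(W)=-s\log\frac{f(s)}{f(s-1)},\qquad s\ge2.\tag{2}$$

Larger values mean more balanced. For $\sigma<1$, the weights $W^\sigma$ of *type $\sigma$* have $f(a)=a-\sigma$ and

$$B_s(\sigma)=-s\log\frac{s-\sigma}{s-1-\sigma},\tag{3}$$

which decreases in $\sigma$. The Ewens–Pitman family has these weights. It consists of the Dirichlet-multinomial models ($\sigma<0$), the CRP ($\sigma=0$) and the PYP ($0<\sigma<1$).

### 2.3 Comparison of Balancedness Beyond Gibbs Partitions

Write $\boldsymbol n\prec\boldsymbol n'$ if $\boldsymbol n'$ is reached from $\boldsymbol n$ by a sequence of transfers $(a+1,b)\mapsto(a,b+1)$ with $a>b\ge1$. We use Gibbs weights only as a benchmark. They need not belong to any projective model.

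**Definition 2.1.** An infinitely exchangeable partition is *$W$-balanced*, or at least as balanced as $W$, if $p(\boldsymbol n)/\prod_jW_{n_j}$ is nondecreasing along $\prec$. Equivalently, for all $a>b\ge1$ and every list $\nu$ of other cluster sizes,

$$p(a+1,b,\nu)\le\frac{f(a)}{f(b)}\,p(a,b+1,\nu).\tag{4}$$

We say *$\sigma$-balanced* when $W=W^\sigma$.

In terms of prediction, (4) says that the odds of joining a cluster of size $a$ rather than one of size $b$ never exceed the odds under the benchmark. A Gibbs partition with weights $W'$ and all $V_{n,2}>0$ satisfies (4) exactly when $B_s(W')\ge B_s(W)$ for all $s$. Definition 2.1 therefore extends the ordering of Lee and Sang.

The class is closed under mixing and is much larger than the Gibbs family. The following source of examples is a variant of the preservation theorem of Proschan and Sethuraman (1977).

**Proposition 2.2.** *Let $\varphi\ge0$ be a bounded function of the ranked frequencies that does not decrease when two positive frequencies are moved closer with their sum fixed. Reweight the frequencies of an Ewens–Pitman partition of type $\sigma$ by $\varphi/\mathbb E\varphi$, where $\mathbb E\varphi>0$. The resulting partition is $\sigma$-balanced.*

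For instance, a CRP conditioned to have no frequency above $1/10$ is $0$-balanced.

## 3. Balancedness Limits the Number of Clusters

### 3.1 Why Do More Clusters Cost Balancedness?

If a singleton must attract new points at a fair rate relative to a large cluster, then newly discovered clusters cannot have very small frequencies, and the undiscovered mass runs out quickly. To make this exact, we use the size of one cluster as a clock. Put

$$A(a)=\prod_{l=1}^{a-1}\Big(1+\frac{f(1)}{f(l)}\Big),\qquad c_n(\sigma)=\begin{cases}\log n,&\sigma=0,\\ n^\sigma/\sigma,&0<\sigma<1.\end{cases}\tag{5}$$

**Theorem 3.1.** *Let $\Pi$ be nondegenerate and $W$-balanced, and let $N_n$ be the size of the cluster of $\Pi_n$ containing a fixed point $i$. Then $(A(N_n)g_n)_{n\ge i}$ is a supermartingale, and almost surely:*

1. *If $\sum_a1/f(a)=\infty$, there is no dust.*
2. *If $\sum_a1/A(a)<\infty$, then $K_n$ is bounded. This includes $W=W^\sigma$ with $\sigma<0$.*
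3. *If $W=W^\sigma$ with $0\le\sigma<1$, then $K_n/c_n(\sigma)$ converges to a finite random variable $G$.*

The Ewens–Pitman models attain these rates. Martingale proofs of their growth rates are classical (Pitman, 2006, Chapter 3), but those proofs use the explicit prediction rule, which is unavailable here.

**Corollary 3.2.** *Suppose $B_s(W)\ge B_s(0)$ for all $s$, with strict inequality for at least one $s$. Then every nondegenerate $W$-balanced partition has finitely many clusters almost surely.*

Thus no term of the B-sequence of the CRP can be improved, with the others kept, by any prior that produces infinitely many clusters.

**Examples.** For the power benchmark $f(a)=a^\gamma$ with $\gamma<1$, the function $A$ grows faster than every polynomial. The same holds for the Conway–Maxwell–Poisson cluster-size weights with any positive dispersion parameter. A nondegenerate projective model that is at least as balanced as one of these has finitely many clusters.

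**Remark.** The obstruction does not come from configurations that are never observed. For any $\Pi$, conclusions 1–3 hold on the event that some cluster of positive frequency satisfies (4) with $a=N_n$ and $b=1$ for all large $n$, where $\nu$ lists the other clusters of $\Pi_n$. See Appendix A.2.

### 3.2 Gibbs Partitions Are Extremal

Proposition 2.2 shows that some gain in balancedness is possible without changing the order of growth. The next theorem shows that every such gain is paid for in the constant. Let $\tilde P$ be the frequency of the cluster containing point $1$.

**Theorem 3.3.** *Let $\Pi$ be nondegenerate and $\sigma$-balanced, with $0\le\sigma<1$, and let $G=\lim K_n/c_n(\sigma)$. Then*

$$\mathbb E\big[G\,\tilde P^{\,1-\sigma}\big]\le\frac{\Gamma(2-2\sigma)}{\Gamma(1-\sigma)}\;p(1,1).\tag{6}$$

*Equality holds if and only if $\Pi$ is a Gibbs partition of type $\sigma$.*

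For example, let $\sigma=0$ and suppose $G$ is deterministic. If two given points share a cluster with probability $q=\mathbb E\tilde P$, then (6) reads $G\le(1-q)/q$. The right side is the concentration parameter of the CRP with the same $q$. Every other such model has a strictly smaller growth constant.

### 3.3 One Term of the B-sequence Caps the Exponent

We now allow benchmarks that are more balanced than the PYP at some sizes and less balanced at others.

**Theorem 3.4.** *Suppose $f(a)=O(a)$, and let $0<\sigma<1$. If $B_s(W)\ge B_s(\sigma)$ for a single $s\ge2$, then every nondegenerate $W$-balanced partition satisfies $K_n=O(n^\sigma)$ almost surely.*

Define $\sigma(W)=\sup\{\sigma<1:B_s(\sigma)\ge B_s(W)\text{ for all }s\ge2\}$, with $\sup\emptyset=-\infty$.

**Corollary 3.5.** *Suppose $f(a)=O(a)$. Every nondegenerate $W$-balanced partition satisfies*

$$\limsup_{n\to\infty}\frac{\log K_n}{\log n}\le\max\{\sigma(W),0\}\quad\text{almost surely.}$$

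*If $\sigma(W)>0$, the PYP with discount $\sigma(W)$ is $W$-balanced and attains the bound.*

Hence, among benchmarks with at most linear reinforcement that permit $n^\sigma$ clusters, the PYP has the largest B-sequence in every coordinate at once.

**Example.** Start from the PYP benchmark with $\sigma=1/2$ and change only $B_{100}$, lowering $f(100)/f(99)$ from $99.5/98.5$ to the CRP value $100/99$. The largest achievable exponent falls from $1/2$ to $0$.

**Remark.** When the frequencies vary regularly, the proportions $m_r/K_n$ are known to converge to their PYP values (Karlin, 1967; Gnedin et al., 2007). Theorem 3.4 must also rule out frequencies with long gaps. The next section shows that this is a real issue.

## 4. Nearly Neutral Models with Linearly Many Clusters

The proof of Theorem 3.1 uses only transfers from a cluster of positive frequency to a singleton. All the other comparisons together impose no limit on growth.

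**Theorem 4.1.** *Let $\sigma\in(-\infty,1)$ and let $2\le a_n=o(n)$. There is a nondegenerate infinitely exchangeable partition with $p>0$ and $\lim K_n/n\in(0,1/2]$ almost surely, such that*

$$p(a+1,b,\nu)\le\frac{a-\sigma}{b-\sigma}\,p(a,b+1,\nu)\tag{7}$$

*for all $a>b\ge1$ and all $\nu$, except possibly when $b=1$ and $a>a_n$. Here $n$ is the total size of $(a+1,b,\nu)$.*

The transfers $(s+1,s-1)\mapsto(s,s)$ that define the B-sequence are never exceptional. So this model satisfies

$$-s\log\frac{p(s+1,s-1,\nu)}{p(s,s,\nu)}\ge B_s(\sigma)\qquad\text{for all }s\ge2\text{ and all }\nu.$$

By taking $\sigma$ very negative, we can make all these probability ratios at most $1+\varepsilon$. Exact neutrality is impossible, because

$$p(3,1)-p(2,2)=\mathbb E\Big[\sum_{1\le i<j}P_iP_j(P_i-P_j)^2+P_0\sum_{i\ge1}P_i^3\Big]$$

vanishes for a nondegenerate partition only if it has finitely many equal frequencies and no dust.

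The construction adds a small amount of dust to Dirichlet frequencies that are bounded away from zero. In a nonexceptional comparison, dust causes a violation only when an atom receives far fewer points than expected. This is exponentially unlikely, so other components of the mixture can compensate for it.

**Corollary 4.2.** *The condition $f(a)=O(a)$ cannot be removed from Theorem 3.4. For every $\sigma<1$ and integer $S\ge2$, there are weights $W$ with $B_s(W)=B_s(\sigma)$ for all $s\le S$ and a nondegenerate $W$-balanced partition with linearly many clusters.*

## 5. Concluding Remarks

The ordering of the Dirichlet-multinomial model, the CRP and the PYP reflects a constraint on all infinitely exchangeable partitions. At each of their growth rates, these models meet a benchmark that cannot be tightened. A modeler who needs both more clusters and more balancedness must give up exchangeability or projectivity, or else exempt the comparisons between large clusters and singletons. Theorem 4.1 shows that the last option exists, although our example is not designed for computation. It also shows that, outside the Gibbs family, comparisons of neighboring sizes are not an adequate summary of balancedness.

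Two cases remain unresolved. When $\sigma(W)\le0$ and the benchmark is not covered by parts 2 or 3 of Theorem 3.1, we obtain $K_n=n^{o(1)}$ under linear reinforcement, but not the exact order. We also do not know the slowest growth of $f$ for which Theorem 3.4 fails.

## A. Proofs of Theorems

### A.1 Proof of Proposition 2.2

Let $p$ be the Ewens–Pitman EPPF with parameters $(\sigma,\theta)$. The reweighted EPPF is $p(\lambda)\mathbb E[\varphi\mid\lambda]/\mathbb E\varphi$. Since $p$ satisfies (4) with equality, it suffices to show

$$\mathbb E[\varphi\mid(a+1,b,\nu)]\le\mathbb E[\varphi\mid(a,b+1,\nu)]$$

whenever these lists have positive probability.

Given sizes $n_1,\dots,n_k$, the frequencies of the observed clusters and the remaining mass are Dirichlet with parameters $(n_1-\sigma,\dots,n_k-\sigma,\theta+k\sigma)$. The normalized unobserved frequencies are independent of them, with a law depending only on $k$ (Pitman, 1996, Corollary 20; for $\sigma<0$ this is Dirichlet conjugacy).

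Let $U$ be the share of the first cluster in the combined frequency of the first two. It is independent of that combined frequency and of all other frequencies. The two posteriors differ only in the law of $U$, which is $\mathrm{Beta}(a+1-\sigma,b-\sigma)$ in the first and $\mathrm{Beta}(a-\sigma,b+1-\sigma)$ in the second.

Put $Z=\frac12|\log(U/(1-U))|$ and $d=a+1-b\ge2$. The ratio of the first density of $Z$ to the second is proportional to $\cosh(dz)/\cosh((d-2)z)$, which increases in $z$. So $Z$ is stochastically larger under the first posterior. With everything else fixed, $\varphi$ is nonincreasing in $Z$, and the claim follows. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

Put $X_n=A(N_n)g_n$. Suppose $\Pi_n$ has sizes $\lambda=(a,\nu)$, where $a=N_n$, so that $g_n=p(\lambda,1)/p(\lambda)$. Let $\lambda'$ range over the lists obtained by adding one point, namely the $\lambda+e_j$ and $(\lambda,1)$. Applying (1) to $(\lambda,1)$ gives

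$$\sum_{\lambda'}p(\lambda',1)=p(\lambda,1)-p(\lambda,2).$$

The factor $A(N_n)$ changes only for $\lambda'=(a+1,\nu)$, and then it increases by $A(a)f(1)/f(a)$. Therefore

$$\mathbb E[X_{n+1}\mid\Pi_n]-X_n=\frac{A(a)}{p(\lambda)}\left[\frac{f(1)}{f(a)}\,p(a+1,1,\nu)-p(a,2,\nu)\right].\tag{8}$$

The bracket is zero for $a=1$ by symmetry, and nonpositive for $a\ge2$ by (4). So $X_n$ is a nonnegative supermartingale and has a finite limit almost surely. This holds simultaneously for all $i$. By nondegeneracy, some $i$ has $N_n/n\to y>0$, and we use that $i$.

1. If $\sum1/f(a)=\infty$, then $A(a)\to\infty$. Hence $g_n\to0$ and $K_n=o(n)$, so $P_0=0$.
2. Since $A$ increases, $g_n=O(1/A(\lceil ny/2\rceil))$. If $\sum1/A(a)<\infty$, then $\sum g_n<\infty$ and $K_n$ is bounded.
3. For $W=W^\sigma$, with $\gamma_\sigma=\Gamma(2-2\sigma)/\Gamma(1-\sigma)$,
$$A(a)=\frac{\Gamma(a+1-2\sigma)}{\gamma_\sigma\,\Gamma(a-\sigma)}\sim\frac{a^{1-\sigma}}{\gamma_\sigma}.$$
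If $\sigma<0$, part 2 applies. If $\sigma\ge0$, then $n^{1-\sigma}g_n$ converges to a finite limit $G$, and Lévy's lemma gives $K_n/c_n(\sigma)\to G$.

For the Remark in Section 3.1, note that (8) holds for every $\Pi$. Start at time $n_0$ and stop $X_n$ when the bracket is first positive. The stopped process is a nonnegative supermartingale. Taking the union over $n_0$ and $i$ proves the claim.

For Corollary 3.2, the hypothesis says that $f(a)/a$ is nonincreasing and not constant. So for some $\delta>0$ we have $f(1)/f(a)\ge(1+\delta)/a$ for all large $a$. Then $A(a)\ge c\,a^{1+\delta}$ for some $c>0$, and part 2 applies. ∎

### A.3 Proof of Theorem 3.3

**The inequality.** Take $i=1$. There is no dust, so $\tilde P>0$ and $X_n\to G\tilde P^{1-\sigma}/\gamma_\sigma$. Since $X_1=p(1,1)$, Fatou's lemma gives (6).

**Equality implies the Gibbs form.** Equality forces $\mathbb EX_n$ to be constant, so the bracket in (8) vanishes whenever $p(a,\nu)>0$. If $p(a,\nu)=0$, both of its terms vanish. With $r(\lambda)=p(\lambda)/\prod_jW^\sigma_{\lambda_j}$, we obtain

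$$r(a+1,1,\nu)=r(a,2,\nu)\qquad\text{for all }a\ge1\text{ and all }\nu.\tag{9}$$

Set $v_{n,k}=r(n-k+1,1,\dots,1)$, where the list has $k$ entries. We show that $r(\lambda)=v_{n,k}$ for every list with total $n$ and length $k$. This is immediate for $k=1$, so let $k\ge2$.

By (9), $r(a+1,b,1,\nu)=r(a,b,2,\nu)=r(a,b+1,1,\nu)$. Hence the claim holds for every list containing a $1$. By (9) again, it holds for every list containing a $2$.

The addition rule reads

$$r(\lambda)=\sum_j(\lambda_j-\sigma)\,r(\lambda+e_j)+r(\lambda,1).$$

Applied to a list containing a $1$, it gives $v_{n,k}=(n-\sigma k)v_{n+1,k}+v_{n+1,k+1}$.

Suppose the claim holds for all lists containing $b$. Apply the addition rule to a list $(\nu,b)$ with total $n$ and length $k$. Every term other than $r(\nu,b+1)$ involves a list containing $b$, so

$$(b-\sigma)\,r(\nu,b+1)=v_{n,k}-\big(n-\sigma k-(b-\sigma)\big)v_{n+1,k}-v_{n+1,k+1}=(b-\sigma)\,v_{n+1,k}.$$

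Induction on $b$ proves the claim.

**The Gibbs form implies equality.** By Gnedin and Pitman (2006, Theorem 12), a nondegenerate Gibbs partition of type $\sigma$ is a mixture of the one-cluster partition and either CRPs ($\sigma=0$) or $\sigma$-stable Poisson–Kingman partitions conditioned on their total mass $t\in(0,\infty)$ ($\sigma>0$). Both sides of (6) are linear under mixing, and both vanish for the one-cluster partition.

For the CRP with parameter $\theta$, we have $G=\theta$ and $\mathbb E\tilde P=1/(1+\theta)$. Both sides of (6) equal $\theta/(1+\theta)$.

For $\sigma>0$, let $h$ be the stable density with Laplace transform $e^{-\xi^\sigma}$. Given $t$, we have $K_n/n^\sigma\to t^{-\sigma}$, and $t\tilde P$ has density proportional to $x^{-\sigma}h(t-x)$ on $(0,t)$ (Pitman, 2003). Since $G=\sigma t^{-\sigma}$ and $p(1,1)=\mathbb E(1-\tilde P)$, equality in (6) becomes

$$\sigma\int_0^tx^{1-2\sigma}h(t-x)\,dx=\gamma_\sigma\int_0^tx^{-\sigma}(t-x)h(t-x)\,dx.$$

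Both sides are continuous in $t$ and have Laplace transform $\sigma\Gamma(2-2\sigma)\xi^{2\sigma-2}e^{-\xi^\sigma}$. They therefore agree for every $t$. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

Let $f(a)\le C_0a$. By Theorem 3.1 there is no dust. Put

$$\tau=s-1-\sigma>0,\qquad\rho=1+1/\tau,\qquad L=\lceil n^{\sigma/4}\rceil,\qquad\varepsilon=n^{-\sigma/8}.$$

The hypothesis on $B_s$ says that $f(s)/f(s-1)\le\rho$.

**Step 1: inequalities for the cluster counts.** Let $C_1=C_0\max_{b\le s}(b+1)/f(b)$. We show by a switching argument that, almost surely, for all large $n$,

$$m_b-L\le2C_1(m_{b+1}+L),\qquad 1\le b\le s,\tag{10}$$

$$(s+1)(m_{s+1}-L)_+(m_{s-1}-L)_+\le(1+\varepsilon)\rho s\,(m_s+2L)^2.\tag{11}$$

The probability $Q(m)$ of a count vector $m$ is its EPPF value times $n!/\prod_r(r!)^{m_r}m_r!$. Let $T$ replace one cluster of size $s+1$ and one of size $s-1$ by two of size $s$. By (4),

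$$Q(m)\le\frac{\rho s\,(m_s+2)(m_s+1)}{(s+1)\,m_{s+1}m_{s-1}}\,Q(Tm).$$

If (11) fails, then $T$ can be applied $L$ times, and each time this factor is at most $1/(1+\varepsilon)$. Since $T^L$ is injective, (11) fails with probability at most $(1+\varepsilon)^{-L}$. This is summable in $n$.

For (10), fix a point $i$. Record the size $a+1$ of its cluster and the counts $m$ of the other clusters. This state has probability

$$Q_i(a+1,m)=\frac{(n-1)!}{a!\prod_r(r!)^{m_r}m_r!}\times\text{its EPPF value}.$$

Moving one point from that cluster to a cluster of size $b<a$, with $b\le s$, gives a state $(a,m')$. By (4),

$$Q_i(a+1,m)\le\frac{f(a)}{f(b)}\cdot\frac{(b+1)(m_{b+1}+1)}{a\,m_b}\,Q_i(a,m')\le C_1\frac{m_{b+1}+1}{m_b}\,Q_i(a,m').$$

Suppose the cluster of $i$ has size greater than $L+s+2$, so that it does not contribute to $m_1,\dots,m_{s+1}$, and suppose (10) fails for $b$. Then the move can be repeated $L$ times, each time with a factor at most $1/2$. By injectivity, this event has probability at most $2^{-L}$.

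The Borel–Cantelli lemma now applies for every $i$. Almost surely some $i$ has a cluster of positive frequency, whose size eventually exceeds $L+s+2$. This proves (10) and (11).

**Step 2: inequalities for the frequencies.** Condition on $P$. From now on, constants may depend on $P$. Let $M_t$ be an independent Poisson process of rate one, and define

$$\Phi_r(t)=\sum_{j\ge1}\frac{(tP_j)^r}{r!}e^{-tP_j}>0.$$

In $\Pi_{M_t}$, the count $m_r$ is a sum of independent Bernoulli variables with total mean $\Phi_r(t)$. By Chebyshev's inequality, with probability at least $1/2$,

$$|m_r-\Phi_r(t)|\le\sqrt{2(s+1)\Phi_r(t)}\qquad\text{for all }r\le s+1.$$

For almost every $P$, with conditional probability tending to one, $M_t\in[t/2,2t]$ and (10)–(11) hold at $n=M_t$. These events therefore have a common outcome for every $t\ge t_*$, for some $t_*\ge1$. From (10) we get

$$\Phi_b(t)\le C\big(\Phi_{b+1}(t)+t^{\sigma/4}\big),\qquad 1\le b\le s.\tag{12}$$

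Call $t\ge t_*$ *crowded* if $\Phi_{s-1}(t)\ge t^{\sigma/2}$. After increasing $t_*$, (12) shows that at crowded times $\Phi_s\ge c\,\Phi_{s-1}$ and $\Phi_{s+1}\ge c\,\Phi_s$, for some $c>0$. All three means are then at least a constant times $t^{\sigma/2}$. Relative to them, both $L$ and the Chebyshev errors are $O(t^{-\sigma/4})$. So (11) gives, at crowded times,

$$\frac{(s+1)\Phi_{s+1}\Phi_{s-1}}{s\,\Phi_s^2}\le\rho+Ct^{-\sigma/8}.\tag{13}$$

**Step 3: a differential inequality.** Put $u=\log t$ and $z=\Phi_{s-1}/(s\Phi_s)$. The identity $d\Phi_r/du=r\Phi_r-(r+1)\Phi_{r+1}$ yields

$$\frac{d\log\Phi_{s-1}}{du}=s-1-\frac1z,\qquad\frac{dz}{du}=-z-1+\frac{(s+1)\Phi_{s+1}\Phi_{s-1}}{s\,\Phi_s^2}.$$

Consider an interval of crowded times starting at $t_0=e^{u_0}$. By Step 2, $z(u_0)\le C$, and (13) gives $dz/du\le-z+1/\tau+Ce^{-\sigma u/8}$ on the interval. Hence

$$z(u)-\frac1\tau\le Ce^{-(u-u_0)}+Ce^{-\sigma u/8}.$$

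By convexity, $1/z\ge\tau-\tau^2(z-1/\tau)$. Therefore

$$\frac{d\log\Phi_{s-1}}{du}\le\sigma+Ce^{-(u-u_0)}+Ce^{-\sigma u/8}.$$

The last two terms have integrals bounded independently of the interval. Thus $\Phi_{s-1}(t)\le C\,\Phi_{s-1}(t_0)(t/t_0)^\sigma$ throughout it.

A maximal crowded interval starts either at $t_*$ or at a time with $\Phi_{s-1}(t_0)=t_0^{\sigma/2}$. At times that are not crowded, $\Phi_{s-1}(t)<t^{\sigma/2}$. So $\Phi_{s-1}(t)=O(t^\sigma)$, and (12) gives $\Phi_1(t)=O(t^\sigma)$.

**Step 4: the number of clusters.** Given $P$, the variable $K_{M_t}$ is a sum of independent Bernoulli variables with mean

$$\sum_j(1-e^{-tP_j})=\int_0^t\frac{\Phi_1(v)}{v}\,dv=O(t^\sigma).$$

Chebyshev's inequality and the Borel–Cantelli lemma give $K_{M_t}=O(t^\sigma)$ almost surely along $t=2^j$. Since $K_n$ is nondecreasing and $M_t/t\to1$, we conclude that $K_n=O(n^\sigma)$.

**Corollary 3.5.** We have $\sigma(W)<1$, because $B_2(\sigma)\to-\infty$ as $\sigma\uparrow1$. For each $\sigma\in(\max\{\sigma(W),0\},1)$, some $s$ has $B_s(W)>B_s(\sigma)$. Theorem 3.4, applied to rational such $\sigma$, gives the upper bound.

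If $\sigma(W)>0$, continuity gives $B_s(\sigma(W))\ge B_s(W)$ for all $s$. The PYP with discount $\sigma(W)$ is then $W$-balanced, and its $K_n/n^{\sigma(W)}$ has a positive finite limit (Pitman, 2006, Theorem 3.8). ∎

### A.5 Proof of Theorem 4.1 and Corollary 4.2

Fix an integer $\alpha\ge1$ with $\alpha>-\sigma$, and put $\eta=\frac1{1-\sigma}-\frac1{1+\alpha}>0$. For $a>b\ge1$,

$$\frac{a+\alpha}{b+\alpha}+\eta\,\mathbf 1\{b=1\}\le\frac{a-\sigma}{b-\sigma}.\tag{14}$$

**Step 1: a lower bound for Dirichlet probabilities.** Let $D_K$ be the EPPF of the symmetric Dirichlet$(\alpha)$ law on $K$ atoms. For $\lambda$ with total $n$ and length $k$, in terms of rising factorials,

$$D_k(\lambda)=\frac{k!\prod_j(\alpha)_{\lambda_j}}{(k\alpha)_n}\ge k!\,\frac{\prod_j\lambda_j!}{n!}\binom{n+k\alpha}{n}^{-1}.$$

Let $\delta>0$, and let $x_1,\dots,x_k\ge0$ have sum at most one. We use three bounds:

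- $k!\ge(k/e)^k$;
- $\prod_j\lambda_j!/n!\ge\prod_jx_j^{\lambda_j}$, by the multinomial theorem;
- $\binom{n+k\alpha}{n}\le(1+\delta)^n(1+1/\delta)^{k\alpha}$, by the binomial theorem.

With $E=e(1+1/\delta)^\alpha$, they give

$$D_k(\lambda)\ge k^kE^{-k}(1+\delta)^{-n}\prod_jx_j^{\lambda_j}.\tag{15}$$

**Step 2: the mixture.** For each integer $h\ge1$, choose $\ell_h\in(0,1/2)$ with the following property. Restricting the Dirichlet law to the event that all atoms are at least $2\ell_h$ retains at least half of $D_K(\lambda)$, for every $K\le h$ and every $\lambda$ with total $h$. This is possible by monotone convergence, since there are finitely many such pairs.

For $K\le h$, take this restricted law without renormalizing it. Multiply its atoms by $1-w$ and let the mass $w$ be dust, where $w=w_{h,K}\in(0,1/(2h)]$ is chosen below. All atoms are now at least $\ell_h$. Write $p_{h,K}$ for the resulting unnormalized EPPF, and set

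$$\bar p=\sum_{h\ge1}\sum_{K\le h}h^{-3}p_{h,K}.$$

The weights sum to less than $2$. Normalizing $\bar p$ gives a nondegenerate infinitely exchangeable partition with dust in $(0,1/2]$ almost surely. It remains to choose the $w_{h,K}$ so that $\bar p$ satisfies (7).

Whatever the choice, the component $(h,K)=(n,k)$ shows that

$$\bar p(\lambda)\ge n^{-3}\Big(1-\frac1{2n}\Big)^n\frac{D_k(\lambda)}2\ge\frac{D_k(\lambda)}{4n^3}>0\tag{16}$$

for every $\lambda$ with total $n$ and length $k$.

By Proposition 2.2, each restricted Dirichlet law is $(-\alpha)$-balanced. Apply this separately for each choice of the singletons of $\nu$ that come from dust. The only remaining case is that the cluster of size $b$ itself comes from dust. Hence

$$p_{h,K}(a+1,b,\nu)\le\frac{a+\alpha}{b+\alpha}\,p_{h,K}(a,b+1,\nu)+\mathbf 1\{b=1\}\,w\,p_{h,K}(a+1,\nu).\tag{17}$$

For $b\ge2$, (14) and (17) already give (7).

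**Step 3: the dust term.** Let $b=1$ and $2\le a\le a_n$, and let $(a,2,\nu)$ have total $n$ and length $k$. Fix a component, write $\ell=\ell_h$, and take

$$\delta=\ell/8,\qquad\Lambda=1+4/\ell,\qquad\beta=\frac{1+\ell/4}{1+\ell/8}>1.$$

Fix the atoms of the component. The probability of a given partition with sizes $(a+1,\nu)$ is a sum over assignments of its clusters to distinct atoms or, for singletons, to dust. There are at most $n^K$ assignments, since each atom carries one cluster or none.

Consider an assignment that sends $j$ singletons to dust, so that $j\le k\le j+K+1$. Its contribution is at most $w^jY$, where $Y=\prod_ly_l^{\nu_l}$ runs over the clusters of $\nu$ assigned to atoms, and $y_l$ is the atom carrying cluster $l$. The cluster of size $a+1$ occupies a different atom, so $\sum_ly_l\le1-\ell$.

Apply (15) to $(a,2,\nu)$ with the following values of $x$:

- $(1+\ell/4)y_l$ for each cluster of $\nu$ assigned to an atom;
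- $\ell/4$ for each of the two clusters of sizes $a$ and $2$;
- $\ell/(4k)$ for each of the $j$ dust singletons.

Their sum is at most $(1+\ell/4)(1-\ell)+3\ell/4\le1$. We obtain

$$D_k(a,2,\nu)\ge k^{k-j}E^{-k}\beta^n\Lambda^{-(a+2+j)}\,Y,$$

and therefore

$$w^jY\le(wE\Lambda)^jE^{K+1}\Lambda^{a+2}\beta^{-n}D_k(a,2,\nu).$$

Because $a_n=o(n)$ and $\beta>1$, the constant

$$C_{h,K}=\sup_{n\ge1}\;n^{K+3}E^{K+1}\Lambda^{a_n+2}\beta^{-n}$$

is finite. It does not depend on $w$. Choose

$$w_{h,K}=\min\Big\{\frac1{2h},\ \frac1{E\Lambda},\ \frac{\eta}{8C_{h,K}}\Big\}.$$

Sum over the assignments, integrate over the atoms, and use (16). This gives

$$w\,p_{h,K}(a+1,\nu)\le\frac{\eta}{8n^3}D_k(a,2,\nu)\le\frac\eta2\,\bar p(a,2,\nu).$$

Summing (17) over the components, whose weights total less than $2$, yields

$$\bar p(a+1,1,\nu)\le\Big(\frac{a+\alpha}{1+\alpha}+\eta\Big)\bar p(a,2,\nu).$$

By (14), this proves (7).

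**Corollary 4.2.** Apply Theorem 4.1 with $a_n=\max\{S,\lfloor\sqrt n\rfloor\}$. An exceptional comparison has $b=1$, $a>S$ and $n<a^2$. For each $a$ there are only finitely many, and their probability ratios are finite because $p>0$.

Choose a nondecreasing sequence $(\kappa_a)$ with $\kappa_a=1$ for $a\le S$, growing fast enough that $\kappa_a(a-\sigma)/(1-\sigma)$ bounds all the exceptional ratios for $a$. Set $f(a)=\kappa_a(a-\sigma)$. Then (4) holds for the exceptional comparisons by the choice of $\kappa_a$, and for the others by (7). Finally, $B_s(W)=B_s(\sigma)$ for all $s\le S$. ∎
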